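\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\val}{\mathop{\rm val}}

\title{Bivariate Non-convex Isotonic Regression\\ in Optimal Quasi-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving isotonic regression with a non-convex loss to high precision. Uniform discretization takes time polynomial in $1/\varepsilon$. For $n$ observations with two covariates, we give an adaptive scheme that runs in time $n^{O(\log n)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. It covers the Student and Tukey losses, and it is exact for piecewise quadratic costs. We then show that the order of the exponent is optimal: under the exponential time hypothesis, no algorithm runs in time $n^{o(\log n)}$, for \emph{any} fixed smooth non-convex loss that increases with the absolute residual. With four covariates, every such loss leads to an NP-hard problem. The lower bounds hold for the ordinary unweighted estimator.
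\end{abstract}

\section{Introduction}

Isotonic regression fits a response that is known to increase with each of $d$ covariates. Given design points $\xi_1,\dots,\xi_n\in\rb^d$, ordered component-wise, and costs $f_i:[0,1]\to\rb$, the problem is
\begin{equation}\label{eq:iso}
\min_{x\in[0,1]^n}\ \sum_{i=1}^n f_i(x_i)\quad\mbox{such that } x_i\geqslant x_j \mbox{ whenever } \xi_i\geqslant \xi_j .
\end{equation}
The main example comes from a loss $G$ and observations $z_1,\dots,z_n\in\rb$:
\begin{equation}\label{eq:loss}
f_i(x)=G(x-z_i).
\end{equation}
For convex costs, precision $\varepsilon$ is reached in time polynomial in $n$ and $\log(1/\varepsilon)$~\cite{hq}, and bivariate least squares has dedicated exact algorithms~\cite{spouge}. Resistance to gross outliers calls for non-convex losses, such as the Student loss $\frac{\kappa^2}{2}\log(1+t^2/\kappa^2)$ or the Tukey loss $\frac{\kappa^2}{6}[1-(1-t^2/\kappa^2)_+^3]$.

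Bach~\cite{bach-iso} showed that submodularity allows such problems to be solved globally, and observed that global solutions tolerate far more corruption than local ones. His algorithms discretize $[0,1]$ uniformly. Like the minimum cut formulation of~\cite{hochbaum} and the general methods of~\cite{bach-cont,als}, they need time polynomial in $1/\varepsilon$, which is exponential in the number of digits required. He asked whether adaptive discretization could do better. We determine how much better it can do in the bivariate case. Our contributions are as follows:
\begin{itemize}
\item[--] In Section~\ref{sec:algo}, we solve Eq.~(\ref{eq:iso}) for $d=2$ in time $n^{O(\log n)}$, up to a factor polynomial in the input length and $\log(1/\varepsilon)$. We know of no earlier bound with this dependence on $\varepsilon$ that is subexponential in $n$ for arbitrary bivariate designs.
\item[--] In Section~\ref{sec:lower}, we prove a matching conditional lower bound for every fixed smooth non-convex loss. Among smooth losses, a polynomial-time bivariate algorithm thus exists only for the convex ones.
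\item[--] In Section~\ref{sec:four}, we show that the same losses give NP-hard problems for $d\geqslant4$.
\end{itemize}
For the Student loss used in~\cite{bach-iso}, high precision therefore takes polynomial time for $d=1$, takes time $n^{\Theta(\log n)}$ for $d=2$ (under the exponential time hypothesis), and is NP-hard for $d\geqslant 4$. We do not settle $d=3$.

\paragraph{Related work.}
Exact algorithms for some non-convex problems are known on trees~\cite{kpr,dpk}, and submodular quadratic problems without ordering constraints are studied in~\cite{bnw}. The work closest to ours in technique concerns parametric shortest paths. Their number of breakpoints is $n^{O(\log n)}$~\cite{gusfield}, which gives quasi-polynomial algorithms for some stochastic path problems~\cite{nikolova}. The bound is attained~\cite{carstensen,ms}, even in planar graphs~\cite{gr}.

These results do not apply directly. A bivariate isotonic function is a \emph{nested} family of paths, and for non-convex costs its members need not be shortest paths. In the other direction, a count of breakpoints is not a lower bound on running time. Our algorithm combines the halving idea of~\cite{gusfield,megiddo} with the minimization over cells of~\cite{bach-iso}. Our reduction combines the three-fold recursion of~\cite{ms,gr} with the idea of encoding solutions as points on a parabola~\cite{pv,matsui}.

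\section{Submodularity and Level Sets}\label{sec:review}

\paragraph{Submodular minimization.}
We write $\wedge$ and $\vee$ for the component-wise minimum and maximum. A function $F$ is submodular if $F(y)+F(y')\geqslant F(y\wedge y')+F(y\vee y')$ for all $y,y'$. We use the following classical result~\cite[Chapter~10]{gls}, see also~\cite{schrijver}. Given a partial order on $N$ elements, a rational submodular function on its upper sets can be minimized deterministically with $N^{O(1)}$ evaluations, and in additional time polynomial in $N$ and the bit length of the values.

\paragraph{Costs.}
For the algorithm, we assume that each $f_i$ is Lipschitz-continuous and can be evaluated in time polynomial in the input length and the number of digits required. The input gives rational design points, an integer $\Lambda$ larger than the sum of the Lipschitz constants, and rational breakpoints. Between consecutive breakpoints, it gives each $f_i'$ as a ratio of two polynomials with rational coefficients and degree at most $q\geqslant1$. We denote the input length by $L$. For rational $\kappa$, the Student and Tukey losses fit this description with $q=2$ and $q=5$.

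\paragraph{Chain problems.}
A \emph{chain problem} $\mathcal C$ with $M$ links consists of:
\begin{itemize}
\item[--] an interval $I\subset[0,1)$, closed on the left and open on the right;
\item[--] non-empty integer intervals $Y_0,\dots,Y_M\subset\{0,\dots,n\}$ of \emph{labels}, where $Y_0$ and $Y_M$ are singletons;
\item[--] functions $w_c(t;a,b)$, $c=1,\dots,M$, bounded and piecewise continuous in $t\in I$, and submodular in $(a,b)\in Y_{c-1}\times Y_c$ for all but finitely many $t$.
\end{itemize}
A \emph{trajectory} is a non-increasing right-continuous map $y:I\to\prod_cY_c$. Its cost is
\[
J(y)=\int_I\sum_{c=1}^M w_c\big(t;y_{c-1}(t),y_c(t)\big)\,dt ,
\]
and $\val(\mathcal C)$ is the minimal cost. The minimum is attained, since $J$ is continuous in the jump times. Integrating the submodular inequality shows that $J$ is submodular.

\begin{proposition}\label{prop:chain}
Let $d=2$, and let the first covariate take $m$ distinct values. Then Eq.~(\ref{eq:iso}) reduces to a chain problem with $M\leqslant 2m$ links, where $M$ is a power of two. An $\varepsilon$-optimal trajectory gives an $\varepsilon$-optimal feasible $x$.
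\end{proposition}
\begin{proof}
Replacing coordinates by ranks places the design points in a grid with $m$ columns and $n$ rows. A feasible $x$ extends to an isotonic function on the grid: give each cell the largest value of a design point that it dominates, or $0$ if there is none. Let $y_c(t)$ be the number of cells of column $c$ with value larger than $t$. Isotonic functions on the grid correspond exactly to non-increasing right-continuous maps $y$ on $[0,1)$ with $y_1\leqslant\dots\leqslant y_m$. If $g_c(t;b)$ is the sum of $f_i'(t)$ over the design points in the top $b$ cells of column $c$, then
\[
\sum_i f_i(x_i)=\sum_if_i(0)+\int_0^1\sum_c g_c\big(t;y_c(t)\big)\,dt .
\]
Let $M$ be the smallest power of two larger than $m$. Set $Y_0=\{0\}$, $Y_c=\{0,\dots,n\}$ for $1\leqslant c\leqslant m$, and $Y_c=\{n\}$, $g_c=0$ for $c>m$. The functions
\[
w_c(t;a,b)=g_c(t;b)+\Lambda(a-b)_+
\]
are submodular in $(a,b)$. Given any trajectory, replace $y_c$ by $\max_{c'\leqslant c}y_{c'}$. The result is a trajectory with ordered components. At each $t$ where something changes, the penalty falls by at least $\Lambda$, while $\sum_cg_c$ rises by less than $\Lambda$. Hence the cost does not increase.
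\end{proof}

\section{Adaptive Discretization Algorithm}\label{sec:algo}

\begin{theorem}\label{th:algo}
Let $d=2$ and $n\geqslant2$, and let the first covariate take $m\leqslant n$ distinct values. For the costs of Section~\ref{sec:review}, a feasible $\varepsilon$-minimizer of Eq.~(\ref{eq:iso}) can be computed deterministically in time
\[
(nq)^{O(\log 2m)}\cdot{\rm poly}\big(L,\log(1/\varepsilon)\big).
\]
If the costs are piecewise quadratic, an exact rational minimizer can be computed in time $n^{O(\log 2m)}\,{\rm poly}(L)$.
\end{theorem}

Taking $m=1$ recovers polynomial time for one covariate. The algorithm alternates two exact operations. The first cuts $I$ into subintervals. The second removes half of the columns on any subinterval where certain comparisons do not depend on $t$.

\subsection{Splitting the range}

Write $I=[t_0,t_K)$ and choose $t_0<t_1<\dots<t_K$. Let $s^0$ and $s^K$ be the largest and smallest elements of $\prod_cY_c$. Consider sequences $s=(s^1,\dots,s^{K-1})$ of label vectors with $s^0\geqslant s^1\geqslant\dots\geqslant s^K$. Let $\mathcal C_l(s)$ be the restriction of $\mathcal C$ to the interval $[t_{l-1},t_l)$ and the labels $\{s^l_c,\dots,s^{l-1}_c\}$, and set
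\[
\Psi(s)=\sum_{l=1}^K\val\big(\mathcal C_l(s)\big).
\]
The next statement adapts~\cite[Proposition~2]{bach-iso} to chain problems.

\begin{proposition}\label{prop:split}
The function $\Psi$ is submodular, and $\min_s\Psi(s)=\val(\mathcal C)$.
\end{proposition}
\begin{proof}
Call a trajectory compatible with $s$ if $s^l\leqslant y\leqslant s^{l-1}$ on $[t_{l-1},t_l)$ for all $l$. Such trajectories are exactly the concatenations of trajectories of the problems $\mathcal C_l(s)$, so $\Psi(s)$ is their minimal cost. Every $y$ is compatible with the sequence $s^l=y(t_l)$, which gives the second claim.

If $y$ and $y'$ are optimal for $s$ and $s'$, then $y\wedge y'$ and $y\vee y'$ are compatible with $s\wedge s'$ and $s\vee s'$. The first claim follows from the submodularity of $J$.
\end{proof}

We identify $s$ with the set $S=\{(l,c,a):0<l<K,\ \min Y_c<a\leqslant s^l_c\}$. These sets are the upper sets of an explicit partial order on $N\leqslant KMn$ elements. Thus $\mathcal C$ can be solved through $(KMn)^{O(1)}$ problems of the form $\mathcal C_l(s)$.

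\subsection{Eliminating every other column}

Let $M$ be even. For odd $c$, the label $b$ of column $c$ enters the cost only through
\[
u_c(t;v,b)=w_c(t;a,b)+w_{c+1}(t;b,a'),\qquad v=(a,a')\in Y_{c-1}\times Y_{c+1}.
\]
The \emph{comparison functions} of $\mathcal C$ are the functions $t\mapsto u_c(t;v,b)-u_c(t;v,b')$, for odd $c$ and all $v,b,b'$. There are at most $M(n+1)^4$ of them.

\begin{proposition}\label{prop:halve}
Suppose that, on the interior of $I$, each comparison function is always positive, always negative or always zero. Let $\varphi_c(v)$ be the smallest minimizer of $u_c(t;v,\cdot)$ on $Y_c$, which does not depend on $t$ in that interior. Then the even columns, with link costs $u_c(t;v,\varphi_c(v))$, form a chain problem $\mathcal C'$ with $M/2$ links and $\val(\mathcal C')=\val(\mathcal C)$. Each trajectory of $\mathcal C'$ extends to a trajectory of $\mathcal C$ with the same cost.
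\end{proposition}
\begin{proof}
We use the argument of Topkis~\cite{topkis}. Drop $c$ and $t$ from the notation, and let $b=\varphi(v)$ and $b'=\varphi(v')$. Since $u$ is submodular,
\[
u(v,b)+u(v',b')\geqslant u(v\wedge v',b\wedge b')+u(v\vee v',b\vee b').
\]
Minimizing each term on the right over its last argument shows that the new link cost is submodular. If $v\leqslant v'$, the last term is at least $u(v',b')$. Then $b\wedge b'$ also minimizes $u(v,\cdot)$, so $b\leqslant b'$. Hence $\varphi$ is non-decreasing.

Given a trajectory of $\mathcal C'$, set $y_c(t)=\varphi_c(y_{c-1}(t),y_{c+1}(t))$ for odd $c$. This is non-increasing in $t$, because $\varphi_c$ is non-decreasing and independent of $t$. We obtain a trajectory of $\mathcal C$ with the same cost. Conversely, deleting the odd columns from a trajectory of $\mathcal C$ gives a trajectory of $\mathcal C'$ whose cost is no larger.
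\end{proof}

\subsection{The recursion: proof of Theorem~\ref{th:algo}}

\paragraph{Algorithm.}
Start from Proposition~\ref{prop:chain}, and apply Proposition~\ref{prop:split} once, cutting at all the breakpoints in the input. This leads to ${\rm poly}(L)$ chain problems whose intervals have no breakpoint in their interior. Each is solved as follows.
\begin{enumerate}
\item If $M=1$, return the only trajectory.
\item Otherwise, cut $I$ at the zeros of all comparison functions that do not vanish identically on its interior.
\item Minimize $\Psi$ by submodular minimization. To evaluate $\Psi(s)$, apply Proposition~\ref{prop:halve} to each $\mathcal C_l(s)$ and solve the resulting problem with $M/2$ links recursively.
\item Return the concatenation of the trajectories for the optimal $s$.
\end{enumerate}
The comparison functions of $\mathcal C_l(s)$ are restrictions of comparison functions of $\mathcal C$, so Proposition~\ref{prop:halve} applies in step~3. Correctness follows by induction on $M$. Deeper calls restrict only the labels of the remaining columns, so an elimination never has to be revisited.

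\paragraph{Number of calls.}
At every depth and for fixed labels, a link cost has the form $\sum_{i\in A}f_i'(t)+k\Lambda$. Here $A$ is a set of design points in the original columns covered by the link, and $0\leqslant k\leqslant 2n^2$ is an integer. Indeed, an elimination only adds the costs of two adjacent links at fixed labels. Every comparison function therefore equals
\[
\sum_{i=1}^n\sigma_if_i'(t)+k\Lambda,\qquad \sigma_i\in\{-1,0,1\},\quad |k|\leqslant 2n^2 .
\]
This is a rational function of size ${\rm poly}(L)$ whose numerator has degree at most $nq$. In particular, neither its degree nor its size grows with the depth.

Step~2 thus creates $K\leqslant 1+M(n+1)^4nq$ intervals, and step~3 makes $(nq)^{O(1)}$ recursive calls. The depth is at most $\log_2(2m)$, so the total number of calls is $(nq)^{O(\log 2m)}{\rm poly}(L)$.

\paragraph{Piecewise quadratic costs.}
The comparison functions are then affine, and all cut points are rationals of size ${\rm poly}(L)$. A trajectory has at most $n^2$ jumps, and those returned jump only at cut points. Their costs are therefore rationals of size ${\rm poly}(L)$, and the algorithm runs in exact arithmetic.

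\paragraph{Finite precision.}
In general, fix a small power of two $\delta$. In step~2, replace each zero by two consecutive multiples of $\delta$ that enclose it, and keep those that lie in $I$. They are found in polynomial time with Sturm sequences and bisection. Each subinterval now either has no zero in its interior or has length at most $\delta$. On a subinterval of the second kind we use any constant trajectory. This loses at most $2B\delta$, where $B=\Lambda(1+2n^2)$ bounds the integrand.

Let $e_j$ bound the error for problems with $2^j$ links, with $e_0=0$. We evaluate the cost of each returned trajectory within $B\delta$. This defines a deterministic rational function $\hat\Psi$ with
\[
|\hat\Psi-\Psi|\leqslant\eta:=K(e_{j-1}+3B\delta).
\]
For two sets that are not nested,
\[
|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2=2\,|S\setminus T|\,|T\setminus S|\geqslant2 .
\]
Hence $\hat\Psi(S)-2\eta|S|^2$ is submodular, and we minimize it in place of $\Psi$. The trajectory obtained has error at most $(2N^2+3)\eta$, so $e_j\leqslant (nq)^{O(1)}(e_{j-1}+B\delta)$.

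The initial split is treated in the same way. The final error is at most $B\delta\,(nq)^{O(\log 2m)}{\rm poly}(L)$, which is below $\varepsilon$ for some $\delta$ with $\log(1/\delta)\leqslant{\rm poly}(L)+\log(1/\varepsilon)$. The bound on the number of calls does not depend on $\delta$. This proves Theorem~\ref{th:algo}. \qed

\section{Lower Bounds for Non-convex Losses}\label{sec:lower}

We call $G$ a \emph{smooth loss} if it is even, four times continuously differentiable, non-decreasing on $[0,\infty)$, and zero exactly at $0$. We also require that $G$ and its first three derivatives can be evaluated on bounded intervals in time polynomial in the number of digits.

The exponential time hypothesis (ETH) implies that $3$-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$~\cite{ipz}. The weaker hypothesis ${\rm FPT}\neq{\rm W}[1]$ says that cliques of size $r$ cannot be detected in time $f(r)\nu^{O(1)}$, for any computable $f$~\cite{df}.

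\begin{theorem}\label{th:lower}
Fix a non-convex smooth loss $G$, or the Tukey loss with rational $\kappa$. Consider computing the optimal value of Eqs.~(\ref{eq:iso})--(\ref{eq:loss}) within $\varepsilon$, where the design points are distinct and all data, including $\varepsilon$, are rationals written in binary.
\begin{itemize}
\item[(a)] For $d=2$, under ETH, no algorithm runs in time $n^{o(\log n)}$. This holds even when the observations lie in a fixed bounded interval and every input number has $O(\log^2n)$ bits.
\item[(b)] For $d=2$, no algorithm runs in polynomial time unless ${\rm FPT}={\rm W}[1]$.
\item[(c)] For $d\geqslant4$, the problem is NP-hard.
\end{itemize}
\end{theorem}

Part~(a) matches Theorem~\ref{th:algo} for the Student and Tukey losses. It is also tight for every non-convex smooth loss that is real-analytic. On a bounded interval, such a loss can be replaced by a Chebyshev interpolant of degree $O(\log(n/\varepsilon))$, and Theorem~\ref{th:algo} then solves the instances in~(a) in time $n^{O(\log n)}$.

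The proof goes through a geometric question: does some point in a two-dimensional projection of the upper sets of a partial order lie below a parabola?

\subsection{From a parabola to cubic costs}

Let $A\subset\mathbb Z^d$ be finite. Let $\Pi$ be a set of pairs $\{\alpha,\beta\}\subset A$ whose meets $\alpha\wedge\beta$ are distinct and satisfy:
\begin{itemize}
\item[($*$)] no point of $A$ is below $\alpha\wedge\beta$, and every point of $A$ above $\alpha\wedge\beta$ is above $\alpha$ or above $\beta$.
\end{itemize}
Here ``above'' and ``below'' include equality. For an upper set $S$ of $A$ with indicator vector $(s_\alpha)$, consider functions with rational coefficients
\begin{equation}\label{eq:test}
p(S)=p_0+\sum_{\alpha}p_\alpha s_\alpha,\qquad
C(S)=C_0+\sum_\alpha C_\alpha s_\alpha-\sum_{\{\alpha,\beta\}\in\Pi}\mu_{\alpha\beta}s_\alpha s_\beta,
\end{equation}
where $\mu_{\alpha\beta}\geqslant0$. We call these data, together with a rational $\delta\in(0,1)$, a \emph{parabola test}. It is a \emph{no-instance} if $C(S)\geqslant p(S)^2$ for all upper sets $S$. It is a \emph{yes-instance} if some upper set satisfies $C(S)\leqslant p(S)^2-\delta^2$ and $\delta\leqslant p(S)\leqslant1-\delta$.

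\begin{proposition}\label{prop:cubic}
From a parabola test one can build $n_0=|A|+|\Pi|+2$ distinct points of $\mathbb Z^d$ and polynomials $f_i$ of degree at most three, with $f_i(0)=0$, such that:
\begin{itemize}
\item[--] for a no-instance, $\sum_if_i(x_i)\geqslant0$ for every isotonic $x\in[0,\infty)^{n_0}$;
\item[--] for a yes-instance, $\sum_if_i(x_i)\leqslant-\delta^3$ for some isotonic $x\in[0,1]^{n_0}$.
\end{itemize}
\end{proposition}
\begin{proof}
Take the points of $A$, the meets, a point $\top$ above all of them and a point $\bot$ below all of them. Set
\[
f_\alpha'(t)=C_\alpha-2p_\alpha t,\qquad f'_{\alpha\wedge\beta}(t)=-\mu_{\alpha\beta},\qquad f'_\top(t)=t^2-2p_0t+C_0,
\]
and let $f_\bot$ be minus the sum of all the other costs. We have
\[
\sum_if_i(x_i)=\int_0^\infty\sum_{i:\,x_i>t}f_i'(t)\,dt .
\]
The integrand vanishes if the upper set $\{i:x_i>t\}$ is empty or contains every point. Otherwise this set contains $\top$ but not $\bot$. Let $S$ be its intersection with $A$. It can contain $\alpha\wedge\beta$ only if $\alpha,\beta\in S$, so the integrand is at least
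\[
t^2-2t\,p(S)+C(S)=\big(t-p(S)\big)^2+C(S)-p(S)^2 .
\]
This proves the first claim.

For a yes-instance with witness $S$, add to $S$ the point $\top$ and the meets of all pairs of $\Pi$ contained in $S$. By~($*$), this gives an upper set of the $n_0$ points, and for it the bound above is an equality. Assign the value $p(S)+\delta$ to this set and $p(S)-\delta$ to the other points. The objective is at most $\int_{-\delta}^\delta(t^2-\delta^2)\,dt=-4\delta^3/3$.
\end{proof}

\subsection{From cubic costs to a fixed loss}

We imitate each cubic by a bounded number of observations, with a \emph{non-negative} remainder. The next proposition shows that non-convexity always makes this possible.

\begin{proposition}\label{prop:points}
Let $G$ be as in Theorem~\ref{th:lower}, and let $u=G''$. There are points $t_1,t_2>0$, near which $G$ is four times continuously differentiable, such that
\[
u(t_1)>0>u(t_2),\qquad u'(t_1)\neq0,\qquad \frac{u''(t_1)}{u(t_1)}>\frac{u''(t_2)}{u(t_2)} .
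\]
\end{proposition}
\begin{proof}
For the Tukey loss with $\kappa=1$, we have $u=(1-t^2)(1-5t^2)$ and $u''=-12(1-5t^2)$ on $(-1,1)$. We take $t_1=1/4$ and $t_2=1/2$, and rescale for other values of $\kappa$.

For a non-convex smooth loss, $u$ is even and takes both signs, also on the set $\{uu'\neq0\}$. Suppose that no suitable pair exists. Then some $\lambda\in\rb$ separates the two families of ratios, so that $u''\leqslant\lambda u$ on $\{uu'\neq0\}$, and hence on its closure. On each remaining open interval $u$ is constant, and the inequality extends from an endpoint by continuity. It thus holds on $\rb$.

If $\lambda\leqslant0$, integrating from $0$ gives $G'''\leqslant\lambda G'\leqslant0$ on $[0,\infty)$. Then $G'$ is concave and non-negative on this half-line, hence non-decreasing. So $G$ is convex, a contradiction.

If $\lambda>0$, choose $t$ with $u(t)<0$. On the component of $\{u<0\}$ containing $t$, the function $u$ is concave and lies below its tangent at $t$. It therefore stays at or below $u(t)$ on a half-line. Since $u$ is even, $G'$ tends to $-\infty$ at $+\infty$, again a contradiction.
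\end{proof}

\begin{proposition}\label{prop:loss}
Let $B\geqslant1$ bound the absolute values of the coefficients of the cubics in Proposition~\ref{prop:cubic}. One can build in polynomial time an instance of Eqs.~(\ref{eq:iso})--(\ref{eq:loss}), with $\Theta(n_0)$ distinct points of $\rb^d$ and bounded observations, whose optimal value within $\varepsilon$ distinguishes yes-instances from no-instances. The observations and $\varepsilon$ have $O(\log(n_0B/\delta))$ bits.
\end{proposition}
\begin{proof}
All constants below depend only on $G$.

\emph{Imitating one cubic.}
The conditions of Proposition~\ref{prop:points} are open. We may therefore take $t_2$ rational, and then move $t_1$ slightly so that $J_1u(t_1)+J_2u(t_2)=0$ for some positive integers $J_1,J_2$. It follows that $J_1u''(t_1)+J_2u''(t_2)>0$. As a simple root, $t_1$ can be computed to any precision in polynomial time.

Let $J=J_1+J_2$. Let $a^*\in\rb^{2J}$ list $J_1$ copies of each of $\pm t_1$ and $J_2$ copies of each of $\pm t_2$, with the negative entries first. For $a\in\rb^{2J}$, set
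\[
g_a(x)=\sum_{k=1}^{2J}G(x+a_k).
\]
The function $g_{a^*}$ is even. Its first three derivatives vanish at $0$, and its fourth derivative is positive there. Hence there are rational constants $\rho_0\in(0,1)$ and $A_0>0$ such that, for $a$ near $a^*$ and $x\in[0,\rho_0]$, we have $0\leqslant g_a''''(x)\leqslant24A_0$, and $x+a_k$ has the sign of $a^*_k$.

Now vary three entries of $a^*$, equal to $t_1$, $-t_1$ and $t_2$. The Jacobian determinant of $(g_a'(0),g_a''(0),g_a'''(0))$ with respect to them is
\[
\pm2u'(t_1)\big[u(t_1)u''(t_2)-u(t_2)u''(t_1)\big]\neq0 .
\]
By the inverse function theorem and Taylor's formula, there is a rational $\tau_0>0$ with the following property. For every cubic $\phi$ with $\phi(0)=0$ and coefficients bounded by $\tau_0$, some $a$ near $a^*$ satisfies
\begin{equation}\label{eq:taylor}
0\leqslant g_a(x)-g_a(0)-\phi(x)\leqslant A_0x^4\qquad\mbox{for all } x\in[0,\rho_0].
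\end{equation}
The contraction that proves the inverse function theorem computes $a$ in time polynomial in the number of digits.

\emph{The instance.}
Set $\tau=\tau_0/B$ and $\rho=\min\{\rho_0/2,\ \tau\delta^3/(2A_0n_0)\}$. Let $a^i$ satisfy Eq.~(\ref{eq:taylor}) for $\phi_i(x)=\tau\rho^3f_i(x/\rho)$, and let $H_0=\sum_ig_{a^i}(0)=O(n_0)$.

Replace each point $\xi_i$ by $2J$ copies $\xi_i+\frac{k-1}{2J}(1,\dots,1)$, $k=1,\dots,2J$, with observations $-a_k^i$. Add $W$ further points above all of these, each with observation $\rho_0/2$. We choose $W=O(n_0)$ so that $W\,G(\rho_0/2)\geqslant H_0$.

\emph{No-instances.}
Take any feasible solution. If some copy has value above $\rho_0$, the $W$ top points alone cost at least $H_0$. Otherwise, let $x_i$ be the value of the $J$-th copy of $\xi_i$; the vector $x$ is isotonic. On $[0,\rho_0]$, the costs of the first $J$ copies are non-increasing and those of the last $J$ copies are non-decreasing. The copies of $\xi_i$ therefore cost at least $g_{a^i}(x_i)$. By Eq.~(\ref{eq:taylor}) and Proposition~\ref{prop:cubic}, the objective is at least $H_0$.

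\emph{Yes-instances.}
Take $x$ from Proposition~\ref{prop:cubic}. Give all copies of $\xi_i$ the value $\rho x_i$, and give the top points the value $\rho_0/2$. This is feasible: the $\xi_i$ are integer points, so a copy of $\xi_i$ can dominate a copy of $\xi_j$ only if $\xi_i\geqslant\xi_j$. The objective is at most
\[
H_0-\tau\rho^3\delta^3+A_0n_0\rho^4\leqslant H_0-\tau\rho^3\delta^3/2 .
\]
Finally, let $\varepsilon$ be the largest power of two below $\tau\rho^3\delta^3/20$. We compute $H_0$ within $\varepsilon$. We also round the observations so that the objective changes by at most $\varepsilon$ everywhere, which is possible because $G$ is Lipschitz-continuous on bounded intervals.
\end{proof}

\subsection{Forcing digits to agree}

It remains to build hard parabola tests. A candidate solution will be a number with $r$ digits, each stored several times. We make $C-p^2$ penalize any disagreement between the copies of a digit.

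For each \emph{level} $j\in\{1,\dots,r\}$, let $E_j$ index between $1$ and $\ell$ integers $\zeta_e\in[-h,h]$, where $h\geqslant1$. Write $\langle\cdot\rangle_j$ for the average over $e\in E_j$, and $\bar\zeta_j=\langle\zeta_e\rangle_j$. Level $j$ is \emph{consistent} if its digits are all equal. For $i<j$ and $e\in E_j$, suppose that we are given numbers $\pi_{i,e}\in[-2h^2,2h^2]$ such that
\begin{equation}\label{eq:prod}
\pi_{i,e}=\bar\zeta_i\,\zeta_e\quad\mbox{whenever levels }1,\dots,i\mbox{ are consistent.}
\end{equation}
Define $\theta=1/(48h^2\ell)$, $\delta=\theta^{r+1}$, and
\begin{equation}\label{eq:pq}
p=\sum_j\theta^j\bar\zeta_j,\qquad Q=\sum_j\theta^{2j}\langle\zeta_e^2\rangle_j+2\sum_{i<j}\theta^{i+j}\langle\pi_{i,e}\rangle_j .
\end{equation}

\begin{proposition}\label{prop:digits}
If all levels are consistent, then $Q=p^2$. Otherwise $Q-p^2\geqslant\theta^{2r}/(4\ell)\geqslant\ell\delta^2$.
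\end{proposition}
\begin{proof}
We have
\[
Q-p^2=\sum_j\theta^{2j}\big\langle(\zeta_e-\bar\zeta_j)^2\big\rangle_j+2\sum_{i<j}\theta^{i+j}\big(\langle\pi_{i,e}\rangle_j-\bar\zeta_i\bar\zeta_j\big).
\]
If all levels are consistent, every term vanishes. Otherwise, let $i_0$ be the first inconsistent level. It contains two different integers, so its variance is at least $1/(2\ell)$. By Eq.~(\ref{eq:prod}), the cross terms with $i<i_0$ vanish. In the others, the bracket is at most $3h^2$ in absolute value, and $\sum_{i_0\leqslant i<j}\theta^{i+j}\leqslant2\theta^{2i_0+1}$. Thus
\[
Q-p^2\geqslant\theta^{2i_0}\Big(\frac1{2\ell}-12h^2\theta\Big)=\frac{\theta^{2i_0}}{4\ell}\geqslant\frac{\theta^{2r}}{4\ell}.
\]
The last inequality of the statement follows from $\theta\leqslant1/(2\ell)$.
\end{proof}

\subsection{Two covariates: proof of Theorem~\ref{th:lower}(a) and (b)}

We reduce from the following problem. Given $r\geqslant2$ and relations $R_{ij}\subset\{1,\dots,k\}^2$ for $1\leqslant i<j\leqslant r$, is there a vector $v$ with $(v_i,v_j)\in R_{ij}$ for all $i<j$? Our planar design will only couple consecutive heights along a path, so all products of digits must be obtained from local terms.

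\paragraph{Paths and digits.}
Let $\omega_0$ be the empty word, and let
\[
\omega_j=\omega_{j-1}\,U_j\,\omega_{j-1}\,D_j\,\omega_{j-1}.
\]
The word $\omega_r$ has $\ell=3^r-1$ letters, which we call \emph{steps} and number from $1$ to $\ell$. Let $E_j$ be the set of steps with letter $U_j$ or $D_j$. Set $\sigma_e=1$ for a $U$-step and $\sigma_e=-1$ for a $D$-step.

Let $h=rk$. A \emph{path} is any sequence of heights $y_0=0$ and $y_1,\dots,y_\ell\in\{0,\dots,h\}$. The \emph{digit} and the \emph{base} of step $e$ are
\[
\zeta_e=\sigma_e(y_e-y_{e-1}),\qquad
b_e=\begin{cases}y_{e-1}&\mbox{if }\sigma_e=1,\\ y_e&\mbox{if }\sigma_e=-1.\end{cases}
\]
If levels $1,\dots,j$ are consistent, then every copy of $\omega_j$ ends at the height where it starts. For every $v\in\{1,\dots,k\}^r$, there is a path whose digits at level $j$ all equal $v_j$; by induction on the word, its heights stay between $0$ and $\sum_jv_j\leqslant h$.

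\paragraph{Products.}
Let $e\in E_j$ and $i<j$. Step $e$ sits between two copies of $\omega_{j-1}$, and this word begins with $\omega_{i-1}U_i$ and ends with $D_i\,\omega_{i-1}$. So $e^+=e+3^{i-1}$ is a $U_i$-step, $e^-=e-3^{i-1}$ is a $D_i$-step, and each is separated from $e$ by exactly one copy of $\omega_{i-1}$. Define
\[
\pi_{i,e}=\sigma_e\big(\zeta_{e^+}b_{e^+}-\zeta_{e^-}b_{e^-}\big).
\]
If levels $1,\dots,i$ are consistent, then $b_{e^+}=y_e$, $b_{e^-}=y_{e-1}$ and $\zeta_{e^\pm}=\bar\zeta_i$. Hence Eq.~(\ref{eq:prod}) holds, and we define $p$ and $Q$ by Eq.~(\ref{eq:pq}).

\paragraph{Checking the relations.}
The first $U_j$-step is $3^{j-1}$. For $i<j$, consider the $U_i$-step $e_{ij}=3^{j-1}+3^{i-1}$. If all levels are consistent, its digit is $\bar\zeta_i$ and its base is $\bar\zeta_j$. Set
\[
V=\#\big\{i<j:(\zeta_{e_{ij}},b_{e_{ij}})\notin R_{ij}\big\},\qquad C=Q+2\delta^2V-\delta^2 .
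\]
If the relations have no solution, then every path has an inconsistent level or has $V\geqslant1$. In both cases $C\geqslant p^2$, by Proposition~\ref{prop:digits}. If $v$ is a solution, its path has $C=p^2-\delta^2$ and $\theta\leqslant p\leqslant2k\theta$, so that $\delta\leqslant p\leqslant1-\delta$.

\paragraph{Submodularity.}
A step $e\in E_i$ appears in at most one product $\pi_{i,e'}$, namely the one with $e'=e-\sigma_e3^{i-1}$. It also appears in at most one term of $V$. Since $|E_j|\geqslant2$ for all $j$, we can write $C=-\delta^2+\sum_eC_e(y_{e-1},y_e)$, where for $e\in E_i$,
\[
C_e=\frac{\theta^{2i}}{|E_i|}\zeta_e^2+\gamma_e\zeta_eb_e+2\delta^2V_e,\qquad|\gamma_e|\leqslant\theta^{2i+1},\quad V_e\in\{0,1\}.
\]
For a function $F$ of two heights, consider the mixed difference
\[
\Delta F(a,a')=F(a,a')-F(a-1,a')-F(a,a'-1)+F(a-1,a'-1).
\]
It equals $-2$ for $\zeta_e^2$, equals $1$ for $\zeta_eb_e$, and is at most $2$ for $V_e$. Therefore
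\[
\Delta C_e\leqslant\theta^{2i}\big(-2/\ell+\theta+4\theta^2\big)<0 .
\]

\paragraph{Embedding in the plane.}
Let $A$ consist of the points
\[
\alpha_{e,a}=(eh-a,\ -eh-a),\qquad 1\leqslant e\leqslant\ell,\quad 1\leqslant a\leqslant h .
\]
Points with the same $e$ form a chain, decreasing in $a$, and points with different $e$ are incomparable. The upper sets of $A$ thus correspond exactly to paths, through $s_{e,a}=1_{y_e\geqslant a}$.

Let $\Pi$ contain all pairs $\{\alpha_{e-1,a},\alpha_{e,a'}\}$ with $e\geqslant2$. Their meets
\[
\big((e-1)h-a,\ -eh-a'\big)
\]
are distinct. The points of $A$ above such a meet are the $\alpha_{e-1,b}$ with $b\leqslant a$ and the $\alpha_{e,b}$ with $b\leqslant a'$. No point of $A$ is below it, since such a point would be comparable to two different chains. So~($*$) holds.

The function $p$ is linear in the heights $y_e=\sum_as_{e,a}$. By telescoping, $C_e$ is an affine function of the indicators plus
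\[
\sum_{a,a'=1}^h\Delta C_e(a,a')\,s_{e-1,a}\,s_{e,a'},
\]
where $s_{0,a}=0$. These coefficients are negative, so $p$ and $C$ have the form of Eq.~(\ref{eq:test}). We have built a parabola test with $d=2$ that is a yes-instance if the relations have a solution, and a no-instance otherwise.

\paragraph{Size.}
Propositions~\ref{prop:cubic} and~\ref{prop:loss} turn the test into a regression problem with
\[
n=\Theta(\ell h^2)=\Theta(3^rr^2k^2)
\]
points, in time polynomial in $n$. We can take $B=n^{O(1)}$, and $\log(1/\delta)=O(r\log n)=O(\log^2n)$. All input numbers thus have $O(\log^2n)$ bits.

For~(a), take a graph with $\nu$ vertices, let $r=\lceil\sqrt\nu\,\rceil$, and add isolated vertices to form $r$ groups of $r$ vertices. Let $v_i$ encode one of the $k=3^r$ colorings of group $i$. Let $R_{ij}$ contain the pairs of colorings that are proper on the union of groups $i$ and $j$. A solution exists exactly when the graph is $3$-colorable. Since $n=2^{O(\sqrt\nu)}$, an algorithm running in time $n^{o(\log n)}$ would decide this in time $2^{o(\nu)}$.

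For~(b), let every $R_{ij}$ be the adjacency relation of a graph with $k$ vertices. Solutions are cliques of size $r$, and a polynomial-time algorithm would detect them in time $2^{O(r)}k^{O(1)}$. \qed

\subsection{Four covariates: proof of Theorem~\ref{th:lower}(c)}\label{sec:four}

In dimension four, two copies of each digit suffice, and the reduction has polynomial size. We start from the NP-hard question of whether a graph on $\{1,\dots,r\}$ has an independent set of size $k\geqslant1$. Let $A$ consist of the pairwise incomparable points
\[
\alpha_i=(i,-i,r+1,r+1),\qquad\beta_j=(r+1,r+1,j,-j),\qquad 1\leqslant i,j\leqslant r,
\]
and let $\Pi$ contain all pairs $\{\alpha_i,\beta_j\}$. The only points of $A$ above the meet $(i,-i,j,-j)$ are $\alpha_i$ and $\beta_j$, and none is below it. So~($*$) holds.

Level $j$ has the two digits $\zeta_j=s_{\alpha_j}$ and $\zeta_j'=1-s_{\beta_j}$. For $i<j$, their associated products are $\zeta_i'\zeta_j$ and $\zeta_i\zeta_j'$ respectively, which satisfy Eq.~(\ref{eq:prod}). Define $p$ and $Q$ by Eq.~(\ref{eq:pq}) with $h=1$ and $\ell=2r$, and set
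\[
V=k-\sum_j\zeta_j+\sum_{{\rm edges}\ i<j}\zeta_i\zeta_j',\qquad C=Q+2\delta^2V-\delta^2 .
\]
The digits equal their own squares. Every other non-linear term is a non-negative multiple of some $\zeta_i\zeta_j'=s_{\alpha_i}-s_{\alpha_i}s_{\beta_j}$. Hence $p$ and $C$ have the form of Eq.~(\ref{eq:test}).

An independent set of size $k$ gives consistent digits with $V=0$ and $\theta^r\leqslant p\leqslant2\theta$. The test is then a yes-instance.

Suppose that there is no such set. Consistent digits then have $V\geqslant1$: otherwise, deleting one endpoint of each induced edge from $\{j:\zeta_j=1\}$ would leave at least $k$ independent vertices. Inconsistent digits have $V\geqslant1-r$, so Proposition~\ref{prop:digits} gives
\[
C-p^2\geqslant\ell\delta^2-(2r-1)\delta^2>0 .
\]
The test is then a no-instance. Propositions~\ref{prop:cubic} and~\ref{prop:loss} complete the reduction for $d=4$, and appending constant coordinates handles $d>4$. \qed

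\section{Conclusion}

With two covariates, adaptive discretization replaces the polynomial dependence on $1/\varepsilon$ by a polylogarithmic one, at the price of a factor $n^{O(\log n)}$. Under ETH, this price is unavoidable for every smooth non-convex loss. The hard instances require a precision finer than any inverse polynomial in $n$, so they do not limit the methods of~\cite{bach-iso} at moderate precision.

Three questions remain: (a) for $d=3$ the bivariate lower bound applies, but we have neither a quasi-polynomial algorithm nor a proof of NP-hardness; (b) our lower bound uses cubic terms, so it leaves open whether bivariate problems with piecewise quadratic costs can be solved in polynomial time; (c) the recursion relies on generic submodular minimization, and a practical version would need to exploit the chain structure further.

\end{document}
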